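# The Goldstein-Type Projection Method for Monotone Variant Variational Inequalities on Smooth Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

He's projection method for the variant variational inequality
$$Q(u^*)\in\Omega,\qquad (v-Q(u^*))^Tu^*\ge 0,\qquad \forall v\in\Omega,$$
is known to converge when $Q$ is strongly monotone or co-coercive. We ask for which closed convex sets $\Omega$ it solves every solvable problem in which $Q$ is merely monotone and $L$-Lipschitz. If $\Omega$ is a union of balls of radius $\rho>0$, an explicit choice of the parameter $\beta_k$, using $L$ and $\rho$, gives convergence from every starting point. The path then has finite length and the last residue is $o(1/k)$. For every $\Omega$ other than a slab, the threshold for a constant parameter on data of size $R$ is $L+L^2R/\rho(\Omega)$ up to an absolute factor, where $\rho(\Omega)$ is the supremum of the admissible radii. With steplengths that are square summable but not summable, the method always converges if and only if every normal cone of $\Omega$ lies in a line.

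*Key words:* Variant variational inequality, Goldstein projection method, monotone mapping, rolling ball.

## 1. Introduction

Let $\Omega\subset R^n$ be a nonempty closed convex set. The classical variational inequality asks for $u\in\Omega$ with $(v-u)^TF(u)\ge0$ for all $v\in\Omega$. Goldstein's method [5], $u^{k+1}=P_\Omega[u^k-\beta_kF(u^k)]$, needs more than monotonicity of $F$. If a planar field $F$ is a rotation by a right angle about an interior point of $\Omega$, that point repels the iterates, whatever the shape of $\Omega$.

He [6] carried the method over to the variant (or inverse) variational inequality $(\mathrm{VI})_v$: find $u$ such that
$$Q(u)\in\Omega,\qquad (v-Q(u))^Tu\ge0,\qquad\forall v\in\Omega. \tag{1}$$
His iteration is
$$u^{k+1}=u^k-r(u^k,\beta_k),\qquad r(u,\beta):=\frac1\beta\big(Q(u)-P_\Omega[Q(u)-\beta u]\big), \tag{2}$$
and the zeros of the residue $r(\cdot,\beta)$ are the solutions of (1). He proved linear convergence for strongly monotone Lipschitz $Q$, and also treated gradient mappings. Co-coercive mappings were studied in [1,9].

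For merely monotone $Q$, the literature changes the iteration. There are implicit methods [7], other projection schemes [8] and regularized methods [10,13]. The recent paper [13] bounds the best squared residue of a regularized version of (2) by $O(k^{-1/2})$. In [14] the best residue of an unregularized scheme is bounded by $O(k^{-1/2})$, under a co-coercivity condition on the residue itself.

Iteration (2) is also a forward-backward splitting. In that theory one assumes co-coercivity or strong monotonicity of the sum [3], or else adds a correction [11,15]. Anchoring or momentum gives last-iterate residues $O(1/k)$ and $o(1/k)$ for general monotone Lipschitz problems [2,19].

In this paper we keep iteration (2) and ask what the set $\Omega$ can do for it. In contrast with the classical problem, a smooth boundary can replace every assumption on $Q$ beyond monotonicity and Lipschitz continuity. For solvable problems with such $Q$ we prove the following.

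* If $\Omega$ is a union of balls of radius $\rho$, then (2) with an explicit parameter rule converges from every starting point. The path has finite length and $\|r(u^k,\beta_k)\|=o(1/k)$ (Theorems 1 and 2, Corollary 2). Thus, on these sets, the unmodified method has the order in $k$ of the accelerated ones.
* Unless $\Omega$ is a slab, this ball condition is necessary for a constant parameter to work uniformly on bounded data. We determine the threshold within an absolute factor (Theorem 3, Corollary 3).
* For steplengths $1/\beta_k$ that are square summable but not summable, the exact condition is that every normal cone of $\Omega$ lies in a line (Theorem 4).

The closest earlier idea known to us is hypocoercivity [16], where damping in some directions suffices and a mixed term is added to the energy. Wang and Chizat [18] showed that partial curvature generically gives local convergence of gradient methods in games. Their analysis is spectral and assumes an invertible Jacobian at the solution. Our convergence results are global and use neither differentiability of $Q$ nor uniqueness of the solution.

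Throughout, $Q:R^n\to R^n$ is monotone and Lipschitz continuous with constant $L>0$, and the solution set $S^*$ of (1) is nonempty. The norm is Euclidean, and $C$ denotes absolute constants.

## 2. Motivation and the Method

**Definition 1.** *We call $(u,z)$ a* normal pair *if $z\in\Omega$ and $(v-z)^Tu\ge0$ for all $v\in\Omega$.*

Equivalently, $z=P_\Omega[z-\beta u]$ for some, and then every, $\beta>0$. A point $u$ solves (1) exactly when $(u,Q(u))$ is a normal pair. Any two normal pairs satisfy
$$(z-z')^T(u'-u)\ge0. \tag{3}$$
For iteration (2) we write
$$z^{k+1}=P_\Omega[Q(u^k)-\beta_ku^k],\qquad d^k=u^{k+1}-u^k,\qquad \delta_k=\|d^k\|=\|r(u^k,\beta_k)\|.$$
Then
$$\beta_kd^k=z^{k+1}-Q(u^k), \tag{4}$$
and $(u^{k+1},z^{k+1})$ is a normal pair.

**Definition 2.** *The set $\Omega$ has the* $\rho$-ball property *if it is a union of closed balls of radius $\rho>0$. The supremum of such $\rho$ is denoted by $\rho(\Omega)$, with $\rho(\Omega)=0$ if there is none. A* slab *is a set $\{v\mid e^Tv\in I\}$, where $\|e\|=1$ and $I$ is a closed interval, possibly a point or unbounded.*

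For a convex body with $C^2$ boundary, $1/\rho(\Omega)$ is the largest principal curvature, by Blaschke's rolling theorem [12]. For a slab, the iterates $u^1,u^2,\dots$ lie on a fixed line and the problem is one-dimensional.

Two observations motivate the analysis. First, the ball property makes (3) strict in all directions but one. Second, along a line every vector field is a gradient. Hence the projection damps the motion across a line, and near that line (2) behaves like a gradient method. The damping has strength about $\rho/\|u\|$, which suggests the following rule.

**Projection method with doubling** (for $\Omega$ with the $\rho$-ball property)

> Given $u^0\in R^n$, set $\beta_{-1}=100L$. For $k=0,1,\dots$, let $\beta_k$ be the first of the numbers $\beta_{k-1},2\beta_{k-1},4\beta_{k-1},\dots$ such that
> $$\beta_k\ge100L+200L^2\|u^k\|/\rho, \tag{5}$$
> and compute $u^{k+1}$ by (2).

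**Remark.** Testing (5) requires neither a function value nor a projection. One iteration therefore costs the same as in [6].

## 3. Some Lemmas

**Lemma 1.** *Let $\Omega$ have the $\rho$-ball property and let $(u,z)$ be a normal pair. There is a line $\ell$ through $0$ and $u$ such that every normal pair $(u',z')$ satisfies*
$$2\|u'\|\,(z-z')^T(u'-u)\ge\rho\operatorname{dist}(u',\ell)^2=\rho\operatorname{dist}(u'-u,\ell)^2. \tag{6}$$

*Proof.* The point $z$ lies in a ball of radius $\rho$ contained in $\Omega$. Write its center as $z+\rho e$, with $\|e\|\le1$. Then $z+\rho e-\rho w/\|w\|\in\Omega$ for all $w\ne0$.

If $u\neq0$, the choice $w=u$ gives $e^Tu\ge\|u\|$, so $e=u/\|u\|$. Hence a line $\ell$ through $0$ and $e$ contains $u$. For $u'\ne0$, the choice $w=u'$ gives
$$(z-z')^Tu'\ge\rho(\|u'\|-e^Tu')\ge\rho(\|u'\|-\|P_\ell u'\|)\ge\frac{\rho\operatorname{dist}(u',\ell)^2}{2\|u'\|}.$$
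Adding $(z'-z)^Tu\ge0$ proves (6). The case $u'=0$ is trivial. ∎

We call $\ell$ the *axis* of the pair. Fix $u^*\in S^*$ and put
$$z^*=Q(u^*),\qquad G(u)=Q(u)-z^*,\qquad E_k=\|u^k-u^*\|,\qquad g_k=(z^*-z^k)^T(u^k-u^*)\ge0.$$
We have $E_{k+1}^2=E_k^2-\delta_k^2+2(d^k)^T(u^{k+1}-u^*)$. By (4) and $G(u^k)^T(u^k-u^*)\ge0$, it follows for any $\Omega$ that
$$E_{k+1}^2\le E_k^2-\delta_k^2-\frac2{\beta_k}\big(g_{k+1}+G(u^k)^Td^k\big). \tag{7}$$

In the rest of this section and in Sections 4 and 5, $\Omega$ has the $\rho$-ball property. Let $\ell^*$ be the axis of $(u^*,z^*)$, spanned by a unit vector $e$. Write $u=u^*+te+y$ with $y\perp e$, and define
$$\Phi(u)=\int_0^te^TG(u^*+se)\,ds+G(u)^Ty .$$
The next lemma says that $\Phi$ is almost a potential of $G$ near $\ell^*$.

**Lemma 2.** *We have $|\Phi(u)|\le L\|u-u^*\|^2$. Moreover, for $u'=u+d$,*
$$\Phi(u')-\Phi(u)\le G(u)^Td+\tfrac32L\|d\|^2+2L\|d\|\operatorname{dist}(u',\ell^*). \tag{8}$$

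*Proof.* First,
$$|\Phi(u)|\le \tfrac L2t^2+L\|u-u^*\|\|y\|\le\tfrac L2\big(t^2+\|u-u^*\|^2+\|y\|^2\big)=L\|u-u^*\|^2 .$$
Next, with $u'=u^*+t'e+y'$,
$$\Phi(u')-\Phi(u)-G(u)^Td=\int_t^{t'}e^T\big(G(u^*+se)-G(u)\big)ds+\big(G(u')-G(u)\big)^Ty'.$$
Since $\|u^*+se-u\|\le|s-t|+\|y\|$, the right side is at most $\frac L2\|d\|^2+L\|d\|(\|y\|+\|y'\|)$. Now use $\|y\|\le\|y'\|+\|d\|$. ∎

Define $V_\beta(u)=\|u-u^*\|^2+\frac2\beta\Phi(u)$. For $\beta\ge14L$, Lemma 2 gives
$$\tfrac67\|u-u^*\|^2\le V_\beta(u)\le\tfrac87\|u-u^*\|^2. \tag{9}$$

**Lemma 3.** *If*
$$\beta_k\ge14L+16L^2\|u^k\|/\rho, \tag{10}$$
*then*
$$V_{\beta_k}(u^{k+1})\le V_{\beta_k}(u^k)-\tfrac12\delta_k^2-g_{k+1}/\beta_k. \tag{11}$$

*Proof.* Let $\operatorname{dist}(u^{k+1},\ell^*)=s\|u^{k+1}\|$ with $0\le s\le1$, and let $m=\min\{\|u^k\|,\|u^{k+1}\|\}$. Then $\operatorname{dist}(u^{k+1},\ell^*)\le sm+\delta_k$. Combining (7) and (8) we get
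$$V_{\beta_k}(u^{k+1})\le V_{\beta_k}(u^k)-\Big(1-\frac{7L}{\beta_k}\Big)\delta_k^2-\frac{2g_{k+1}}{\beta_k}+\frac{4L\,sm\,\delta_k}{\beta_k}.$$
By Lemma 1, $g_{k+1}\ge\rho s^2m/2$. Therefore
$$4L\,sm\,\delta_k\le\frac{\rho s^2m}2+\frac{8L^2m}\rho\delta_k^2\le g_{k+1}+\frac{8L^2\|u^k\|}{\rho}\delta_k^2 ,$$
and (11) follows from (10). ∎

## 4. Convergence

**Theorem 1.** *Let $\Omega$ have the $\rho$-ball property, and let $\{\beta_k\}$ be nondecreasing and satisfy (10). Then for every $u^*\in S^*$ and all $k\ge j\ge0$,*
$$\|u^k-u^*\|^2\le2\|u^j-u^*\|^2,\qquad\sum_{i\ge j}\|r(u^i,\beta_i)\|^2\le3\|u^j-u^*\|^2. \tag{12}$$
*If $\{\beta_k\}$ is bounded, then $\{u^k\}$ converges to a solution of $(\mathrm{VI})_v$.*

*Proof.* Put $V_k=V_{\beta_k}(u^k)$ and $\eta_k=\frac{7L}3(1/\beta_k-1/\beta_{k+1})$. Then $\eta_k\ge0$ and $\sum\eta_k\le1/6$. By Lemma 2, (9) and (11),
$$V_{k+1}\le(1+\eta_k)V_{\beta_k}(u^{k+1})\le(1+\eta_k)\big(V_k-\tfrac12\delta_k^2\big).$$
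Induction gives
$$V_k+\tfrac12\sum_{i=j}^{k-1}\delta_i^2\le \exp(1/6)\,V_j\le1.36\,E_j^2,$$
and (12) follows from (9).

Suppose that $\beta_k\to\bar\beta<\infty$. By (12), the sequence $\{u^k\}$ has a cluster point $\bar u$, and $r(\bar u,\bar\beta)=0$. Thus $\bar u\in S^*$. The first inequality in (12), applied with $u^*=\bar u$, shows that $u^k\to\bar u$. ∎

The bound for $E_k$ used (10) only at indices less than $k$. So induction on $k$ gives

**Corollary 1.** *Let $\Omega$ have the $\rho$-ball property, and let $\|u^*\|+2\|u^0-u^*\|\le R$ for some $u^*\in S^*$. If $\beta_k\equiv\beta\ge14L+16L^2R/\rho$, then $\|u^k\|\le R$ for all $k$, and $\{u^k\}$ converges to a solution.*

## 5. Rate of Convergence

Inequality (12) bounds the best residue by $O(k^{-1/2})$. Much more is true. In this section we assume that $\|u^*\|\le R$, that $\|u^k\|\le R$ for all $k$, and that
$$\beta_k\equiv\beta\ge100\kappa L,\qquad\kappa:=1+2LR/\rho. \tag{13}$$
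By Corollary 1, $R=\|u^*\|+2\|u^0-u^*\|$ is admissible. Condition (10) holds, and we write $V_k=V_\beta(u^k)$. Put $\gamma=L/\beta$ and $\sigma=\gamma/\kappa$. Then
$$\sigma\le\gamma\le1/100,\qquad\gamma^2\le\sigma/100,\qquad 2R\sigma\beta\le\rho .$$
Consequently, in the notation of Lemma 1,
$$(z-z')^T(u'-u)\ge\sigma\beta\operatorname{dist}(u'-u,\ell)^2\qquad\text{whenever }\|u'\|\le R. \tag{14}$$

For $k\ge1$ let $\ell_k$ be the axis of $(u^k,z^k)$, and let $p^k=(Q(u^k)-z^k)/\beta$. By (4),
$$\|p^{k+1}+d^k\|\le\gamma\delta_k. \tag{15}$$
Finally, put $s_k=\operatorname{dist}(d^k,\ell_{k+1})/\delta_k$. If $d^k=0$, we put $s_k=0$; the sequence is then constant from $k$ on.

**Lemma 4.** *For $k\ge1$,*
$$(1+2\sigma s_k^2)\delta_k^2\le(1+\gamma^2)\delta_{k-1}^2, \tag{16}$$
$$s_k^2\delta_k\le\frac2\sigma(\delta_{k-1}-\delta_k)+\frac{\delta_{k-1}}{100}. \tag{17}$$

*Proof.* From (4),
$$d^k+\frac{z^k-z^{k+1}}\beta=d^{k-1}-\frac{Q(u^k)-Q(u^{k-1})}\beta .$$
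By (14), the squared norm of the left side is at least $(1+2\sigma s_k^2)\delta_k^2$. By monotonicity and Lipschitz continuity, that of the right side is at most $(1+\gamma^2)\delta_{k-1}^2$. This proves (16). Taking square roots gives $(1+\sigma s_k^2/2)\delta_k\le(1+\gamma^2/2)\delta_{k-1}$, which implies (17). ∎

**Lemma 5.** *Suppose that $d^k\ne0$ and $u^{k+1}\ne u^*$. Put*
$$a_k=(u^{k+1}-u^*)/E_{k+1},\qquad\alpha_k=\max\{\operatorname{dist}(a_k,\ell_{k+1}),\operatorname{dist}(a_k,\ell^*)\}.$$
*Then*
$$\sigma\alpha_k^2E_{k+1}^2\le g_{k+1}/\beta\le(1+\gamma)\delta_kE_{k+1}, \tag{18}$$
$$-a_k^Td^k\ge(1-2\gamma-2s_k^2-2\alpha_k^2)\delta_k. \tag{19}$$

*Proof.* Apply (14) to the pairs $(u^*,z^*)$ and $(u^{k+1},z^{k+1})$ in both orders. This gives the first inequality in (18). By monotonicity,
$$(p^{k+1})^T(u^{k+1}-u^*)\ge g_{k+1}/\beta\ge0.$$
Together with (15), this gives the second inequality in (18). It also shows that $c:=-a_k^Td^k/\delta_k\ge-\gamma$. Hence $c\ge|c|-2\gamma\ge c^2-2\gamma$.

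The sine of the angle between two lines is a metric on the lines through $0$. Comparing the lines spanned by $a_k$ and $d^k$ with $\ell_{k+1}$, we get $1-c^2\le(s_k+\alpha_k)^2$. This proves (19). ∎

The next lemma shows that the residue cannot grow much once it has been small.

**Lemma 6.** *For all $l\ge j\ge0$ we have $\delta_l\le C\kappa\delta_j$.*

*Proof.* Put $\delta=\delta_j$. We may assume that $\delta>0$ and that there is a first index $k>j$ with $\delta_k>2\delta$. By (16), $0<\delta_i\le3\delta$ for $j\le i\le k$. We claim that
$$E_{i+1}<4000\,\delta/\sigma\qquad\text{for some } i\in\{j,\dots,k\}. \tag{20}$$

Suppose not. Then (18) gives $\alpha_i^2\le10^{-3}$ for $j\le i\le k$. In particular,
$$|e^T(u^{i+1}-u^*)|\ge0.99E_{i+1}>3\delta.$$
Consecutive iterates in this range differ by at most $3\delta$, so $e^Ta_i$ has constant sign. Replacing $e$ by $-e$ if necessary, we take the sign positive. Then $\|a_i-e\|^2\le2\alpha_i^2$, so $\|a_i-e\|\le0.045$. Now (19) yields
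$$-e^Td^i\ge(0.93-2s_i^2)\delta_i,\qquad j\le i\le k. \tag{21}$$

Since $\delta_k>\delta_{k-1}$, (16) gives $s_k^2\le1/200$. Thus $-e^Td^k\ge0.9\delta_k$.

Next let $b=u^{j+1}-u^{k+1}$ and $\Lambda=\sum_{i=j+1}^k\delta_i\ge\|b\|$. Since $\delta_k>\delta_j$, summing (17) gives $\sum_{i=j+1}^ks_i^2\delta_i\le\Lambda/100$. Summing (21) then gives $e^Tb\ge0.9\Lambda$, and in particular $b\ne0$.

Both $b$ and $-d^k$ therefore make an angle with $e$ whose cosine is at least $0.9$. It follows that
$$-b^Td^k\ge(2\cdot0.9^2-1)\|b\|\delta_k=0.62\|b\|\delta_k.$$
By (15),
$$b^Tp^{k+1}\ge0.61\|b\|\delta_k>1.22\|b\|\delta .$$
On the other hand, (3) and the monotonicity of $Q$ give $b^T(p^{j+1}-p^{k+1})\ge0$. So $b^Tp^{k+1}\le1.01\|b\|\delta$ by (15). This contradiction proves (20).

Take $i$ as in (20). For $j\le l\le i$ we have $\delta_l\le3\delta$. For $l>i$, (16) and (12) give
$$\delta_l^2\le\delta_i^2+\gamma^2\sum_{m=i}^{l-1}\delta_m^2\le(1+\gamma^2)\delta_i^2+3\gamma^2E_{i+1}^2\le(10+3\cdot4000^2\kappa^2)\delta^2 .\qquad∎$$

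**Theorem 2.** *Let $\Omega$ have the $\rho$-ball property. Suppose that $u^*\in S^*$ and all iterates have norm at most $R$, and that (13) holds. Then*
$$\sum_{k\ge0}\|u^{k+1}-u^k\|\le C\sqrt{\kappa\beta/L}\;\|u^0-u^*\|, \tag{22}$$
$$\|r(u^k,\beta)\|\le\frac{C\kappa\sqrt{\kappa\beta/L}}{k+1}\,\|u^0-u^*\|, \tag{23}$$
*and $k\|r(u^k,\beta)\|\to0$. For $\beta=100\kappa L$, the factors in (22) and (23) are $C\kappa$ and $C\kappa^2/(k+1)$.*

*Proof.* Let $k\ge1$, and suppose first that $d^k\ne0$ and $u^{k+1}\ne u^*$. Since $E_k\ge a_k^T(u^k-u^*)=E_{k+1}-a_k^Td^k$, (19) gives
$$0.98\,\delta_k\le E_k-E_{k+1}+2s_k^2\delta_k+2\alpha_k^2\delta_k .$$

To estimate the last term, use $\alpha_k\le1$, $E_k\le E_{k+1}+\delta_k$, (18) and (11):
$$\alpha_k^2\delta_kE_k\le\delta_k^2+\delta_k\sqrt{\frac{g_{k+1}}{\sigma\beta}}\le\frac{\delta_k^2+g_{k+1}/\beta}{\sqrt\sigma}\le\frac{2(V_k-V_{k+1})}{\sqrt\sigma}.$$
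By (9), $V_k-V_{k+1}\le2.5E_k(\sqrt{V_k}-\sqrt{V_{k+1}})$. Together with (17), this yields
$$0.98\,\delta_k\le E_k-E_{k+1}+\frac4\sigma(\delta_{k-1}-\delta_k)+\frac{\delta_{k-1}}{50}+\frac{10}{\sqrt\sigma}\big(\sqrt{V_k}-\sqrt{V_{k+1}}\big). \tag{24}$$
If $d^k=0$ or $u^{k+1}=u^*$, then $\delta_k=E_k-E_{k+1}$, and (24) follows directly from (17) and (11).

Sum (24) over $j<k\le N$ and let $N\to\infty$. By (9) and (12),
$$\sum_{k>j}\delta_k\le C\big(E_0/\sqrt\sigma+\delta_j/\sigma\big).$$
Let $m=\lceil1/\sigma\rceil$. By (12) there is $j<m$ with $\delta_j^2\le3\sigma E_0^2$. For this $j$, the Cauchy–Schwarz inequality gives $\sum_{k\le j}\delta_k\le\sqrt{3m}\,E_0$. Since $1/\sigma=\kappa\beta/L$, we obtain (22).

By Lemma 6,
$$(k+1)\delta_k\le C\kappa\sum_{j\le k}\delta_j,\qquad k\delta_k\le C\kappa\sum_{j\ge k/2}\delta_j .$$
The first inequality gives (23), and the second gives $k\delta_k\to0$. ∎

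**Corollary 2.** *If $\Omega$ has the $\rho$-ball property, the projection method with doubling converges to a solution from every $u^0\in R^n$. Its path has finite length, and $\|r(u^k,\beta_k)\|=o(1/k)$.*

*Proof.* Condition (5) implies (10), so the iterates are bounded by (12). Hence $\beta_k$ equals a constant $\beta$ from some index $k_0$ on, and $u^k\to u^*\in S^*$ by Theorem 1. By (5), condition (13) holds with $R=\sup_{k\ge k_0}\|u^k\|\ge\|u^*\|$. Apply Theorem 2 from the index $k_0$. ∎

**Remark.** The exponent of $k$ cannot be improved. Let $\Omega$ be the unit ball and $Q(u)=(\varphi(u_1)-1)e_1$. Here $\varphi(x)=x^q/q$ on $[0,1]$ with $q>1$, and $\varphi$ is extended by constants. For $u^0=e_1$ and $\beta\ge1$ we get $u^k=x_ke_1$ with $x_{k+1}=x_k-x_k^q/(q\beta)$. The residue is then of exact order $k^{-q/(q-1)}$, and $q$ may be arbitrarily large.

## 6. Necessity of the Ball Property

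We use Alexandrov's theorem in the following form ([17, Theorem 14.25]; see also [4, Chapter 6]). Let $h$ be a finite convex function on an open convex set $U$. Its distributional Hessian is a positive semidefinite matrix-valued measure. If $H(u)$ denotes the density of its absolutely continuous part, then for almost every $u\in U$,
$$\partial h(u+w)\subset\nabla h(u)+H(u)w+o(\|w\|)B\qquad(w\to0), \tag{25}$$
where $B$ is the closed unit ball.

**Lemma 7.** *Suppose that $\Omega$ is not a slab, and let $\rho'>\rho(\Omega)$ and $R'>0$. There are orthonormal vectors $e,f$, a normal pair $(u^*,z^*)$ with $u^*=R'e$, and a number $0\le\nu<\rho'/R'$ with the following property. For each $\xi\in\operatorname{span}\{e,f\}$ and all small $\varepsilon>0$, there is a normal pair of the form*
$$\big(u^*+\varepsilon\xi,\ z^*-\varepsilon\nu ff^T\xi+o(\varepsilon)\big).$$

*Proof.* Let $h(u)=\sup_{v\in\Omega}(-v^Tu)$. Then $(u,z)$ is a normal pair if and only if $-z\in\partial h(u)$. Let $K=\operatorname{dom}h$ and $W=\operatorname{span}K$. The set $\Omega$ is invariant under translations by $W^\perp$. Since it is not a slab, $\dim W\ge2$.

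Regard $h$ as a function on $W$, and let $U$ be the interior of $K$ in $W$. At a point $u\neq0$ where (25) holds, homogeneity gives $H(u)u=0$. Suppose that
$$H(u)\succeq\frac{\rho'}{\|u\|}\Big(I-\frac{uu^T}{\|u\|^2}\Big)\qquad\text{for almost every }u\in U. \tag{26}$$
As $\dim W\ge2$, the right side is locally integrable and is the distributional Hessian of $\rho'\|u\|$ on $W$. The singular part of the Hessian of $h$ is positive semidefinite. Hence $h-\rho'\|\cdot\|$ is convex on $U$.

A closed convex function is continuous along segments in its domain, so $h-\rho'\|\cdot\|$ is also convex on $K$. It is closed and positively homogeneous. It therefore equals $\sup_{v\in\Omega_0}(-v^Tu)$ for some nonempty closed convex set $\Omega_0$. This gives $\Omega=\Omega_0+\rho'B$, contrary to $\rho'>\rho(\Omega)$.

Thus (26) fails. At some $u^*\ne0$ satisfying (25), the matrix $H(u^*)$ has a unit eigenvector $f\perp u^*$ with eigenvalue $\nu<\rho'/\|u^*\|$. By homogeneity we may rescale $u^*$ to have norm $R'$. The assertion now follows from (25), with $z^*=-\nabla h(u^*)$. ∎

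In the following statements, $L^2R/\rho(\Omega)$ means $+\infty$ when $\rho(\Omega)=0$.

**Theorem 3.** *Suppose that $\Omega$ is not a slab. Let $L,R>0$ and*
$$0<\beta<\max\{L/2,\ L^2R/\rho(\Omega)\}.$$
*Then there are a $C^\infty$, strongly monotone, $L$-Lipschitz mapping $Q$ with a solution $u^*$, and a point $u^0$ with $\|u^*\|+2\|u^0-u^*\|<R$, such that iteration (2) with $\beta_k\equiv\beta$ is periodic and not constant.*

*Proof.* Suppose first that $\beta<L/2$. Since $\Omega\ne R^n$, there is a normal pair $(u^*,z^*)$ with $\|u^*\|=R/2$. Take $Q(u)=z^*+2\beta(u-u^*)$ and $u^0=\frac54u^*$. Every projection in (2) equals $z^*$, and the iterates alternate between $\frac54u^*$ and $\frac34u^*$.

Now suppose that $\beta<L^2R/\rho(\Omega)$. Choose $R'<R$ such that $\rho':=L^2R'/\beta>\rho(\Omega)$, and apply Lemma 7. Then $\nu<L^2/\beta$. So $\omega:=(1+\nu/\beta)^{-1}\in(0,1]$ satisfies $1/\omega-1<L^2/\beta^2$.

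By density we can choose $\lambda\in(0,1)$, and a rational multiple $\theta\in(0,\pi/2)$ of $\pi$, such that
$$1/\omega-1+2\lambda<L^2/\beta^2,\qquad(1+\omega)(1-\lambda)=2\cos\theta .$$
Put
$$c=\sqrt{1/\omega-(1-\lambda)^2},\qquad M=\beta\big(\lambda I+c(fe^T-ef^T)\big).$$
The symmetric part of $M$ is $\beta\lambda I$, and $\|M\|^2=\beta^2(1/\omega-1+2\lambda)<L^2$.

On $\operatorname{span}\{e,f\}$ consider the linear map
$$A=\Big(I+\frac\nu\beta ff^T\Big)^{-1}\Big(I-\frac M\beta\Big)=\begin{pmatrix}1-\lambda&c\\-\omega c&\omega(1-\lambda)\end{pmatrix}.$$
It has determinant $1$ and trace $2\cos\theta$, so it is conjugate to the rotation by $\theta$. Thus the vectors $\xi_i=A^ie$ form a cycle of $N\ge3$ distinct nonzero points, and
$$\beta(\xi_{i+1}-\xi_i)=-\nu ff^T\xi_{i+1}-M\xi_i,$$
with indices taken modulo $N$.

Let $(u_i,z_i)$ be the normal pairs of Lemma 7 with $u_i=u^*+\varepsilon\xi_i$. Then
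$$z_{i+1}-\beta(u_{i+1}-u_i)=z^*+M(u_i-u^*)+w_i,\qquad w_i=o(\varepsilon).$$
Fix smooth compactly supported functions $\varphi_i$ such that $\varphi_i(\xi_i)=1$ and $\varphi_i$ vanishes at $0$ and at the other $\xi_j$. Define
$$Q(u)=z^*+M(u-u^*)+\sum_{i=0}^{N-1}\varphi_i\Big(\frac{u-u^*}\varepsilon\Big)w_i .$$
The Lipschitz constant of the sum tends to $0$ with $\varepsilon$. For small $\varepsilon$, therefore, $Q$ is strongly monotone and $L$-Lipschitz, and $\|u^*\|+2\|u_0-u^*\|<R$. Since $Q(u^*)=z^*$, the point $u^*$ is a solution.

Finally, $Q(u_i)-\beta u_i=z_{i+1}-\beta u_{i+1}$, and the projection of this point is $z_{i+1}$. Hence (2) maps $u_i$ to $u_{i+1}$, and we take $u^0=u_0$. ∎

Let $\beta^*(\Omega,L,R)$ be the infimum of the numbers $\beta_0>0$ with the following property. For every constant $\beta\ge\beta_0$ and every monotone $L$-Lipschitz $Q$, iteration (2) converges to a solution whenever $\|u^*\|+2\|u^0-u^*\|\le R$ for some solution $u^*$. Corollary 1 and Theorem 3 give

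**Corollary 3.** *If $\Omega$ is not a slab, then for all $L,R>0$,*
$$\max\Big\{\frac L2,\ \frac{L^2R}{\rho(\Omega)}\Big\}\le\beta^*(\Omega,L,R)\le14L+\frac{16L^2R}{\rho(\Omega)}.$$
*In particular, $\beta^*$ is finite if and only if $\Omega$ has the $\rho$-ball property for some $\rho>0$.*

## 7. Diminishing Steplengths

When the steplengths tend to zero, less smoothness is needed. For $z\in\Omega$ let $N(z)=\{u\mid(u,z)\text{ is a normal pair}\}$. This is the negative of the usual normal cone.

**Theorem 4.** *Let $\beta_k>0$ satisfy $\sum1/\beta_k=\infty$ and $\sum1/\beta_k^2<\infty$. The following statements are equivalent.*

*i) For every $z\in\Omega$, the cone $N(z)$ is contained in a line.*

*ii) For every monotone Lipschitz $Q$ with $S^*\ne\emptyset$ and every $u^0$, iteration (2) converges to a solution.*

If $\Omega$ has interior points, statement i) says that its boundary is of class $C^1$.

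*Proof.* Assume i) and fix $u^*\in S^*$. The function $\psi(u)=\sup_{v\in\Omega}(z^*-v)^Tu$ is nonnegative and lower semicontinuous, and its zero set is $N(z^*)$. For $k\ge1$ put
$$\psi_k=\psi(u^k)=(z^*-z^k)^Tu^k\le g_k.$$
By (7),
$$E_{k+1}^2\le\Big(1+\frac{2L^2}{\beta_k^2}\Big)E_k^2-\frac{\delta_k^2}2-\frac{2\psi_{k+1}}{\beta_k}.$$
Hence $\{E_k\}$ converges, $\delta_k\to0$, and $\sum\psi_{k+1}/\beta_k<\infty$.

By (4), for $k\ge1$,
$$\psi_k\ge(z^*-z^{k+1})^Tu^k=\psi_{k+1}+\beta_k\delta_k^2+G(u^k)^Td^k\ge\psi_{k+1}-\frac{\|G(u^k)\|^2}{4\beta_k}.$$
It follows that $\psi_{k+1}^2-\psi_k^2\le\|G(u^k)\|^2\psi_{k+1}/(2\beta_k)$, and the right side is summable. So $\{\psi_k\}$ converges. Its limit is $0$, because $\sum1/\beta_k=\infty$.

All cluster points of $\{u^k\}$ therefore lie in $N(z^*)$ and on one sphere about $u^*$. By i) there are at most two of them. Since the sequence is bounded and $\delta_k\to0$, its set of cluster points is connected. Thus $u^k$ converges to a point $\bar u$.

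It remains to show that $\bar u\in S^*$. By (4), $\sum_{k<N}(z^{k+1}-Q(u^k))/\beta_k=u^N-u^0$. The averages of the $z^{k+1}$ with weights $1/\beta_k$ therefore tend to $Q(\bar u)$, and so $Q(\bar u)\in\Omega$. For $v\in\Omega$ we have
$$\frac1{\beta_k}(v-Q(u^k))^Tu^{k+1}\ge(d^k)^Tu^{k+1}\ge\tfrac12\big(\|u^{k+1}\|^2-\|u^k\|^2\big).$$
Sum over $k<N$, divide by $\sum_{k<N}1/\beta_k$, and let $N\to\infty$. We get $(v-Q(\bar u))^T\bar u\ge0$, which proves ii).

Conversely, suppose that some $N(z^*)$ contains two independent vectors. Let $e,f$ be an orthonormal basis of their span. In this plane, $N(z^*)$ contains a disc $D$ with some center $u^*$. Take
$$Q(u)=z^*+S(u-u^*),\qquad S=fe^T-ef^T.$$
If $u^k$ and $u^k-S(u^k-u^*)/\beta_k$ both lie in $D$, then $z^{k+1}=z^*$ and the second point is $u^{k+1}$. Such a step multiplies $E_k$ by $(1+\beta_k^{-2})^{1/2}$ and turns $u^k-u^*$ through the angle $\arctan(1/\beta_k)$.

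The product of these factors is finite. Hence a sequence started in $D\setminus\{u^*\}$ close enough to $u^*$ stays in $D$. The angles tend to zero and have infinite sum, so the sequence does not converge. ∎

## 8. An Example of Applications

The numerical tests in [6] take $\Omega$ to be a ball and $Q$ to be a symmetric affine mapping arising from a least distance problem. The results above allow any monotone Lipschitz mapping in its place.

Consider an equation $T(u)=b$ with $T$ monotone and $L$-Lipschitz, and a tolerance $\rho$ such that
$$\inf_u\|T(u)-b\|<\rho<\|T(0)-b\|.$$
Lavrentiev regularization with a prescribed discrepancy asks for $u$ and $\lambda>0$ with
$$T(u)+\lambda u=b,\qquad\|T(u)-b\|=\rho. \tag{27}$$
This is $(\mathrm{VI})_v$ with $Q(u)=T(u)-b$ and $\Omega=\{v\mid\|v\|\le\rho\}$, and then $\lambda=\rho/\|u\|$.

A solution exists. Indeed, the solutions are the zeros of the maximal monotone operator $Q+\rho\,\partial\|\cdot\|$. If $\|Q(\hat u)\|<\rho$, then for all large $\|u\|$,
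$$\big(Q(u)+\rho u/\|u\|\big)^T(u-\hat u)\ge(\rho-\|Q(\hat u)\|)\|u-\hat u\|-2\rho\|\hat u\|>0,$$
and this coercivity condition guarantees a zero.

Iteration (2) now reads
$$w^k=u^k-\frac{T(u^k)-b}{\beta_k},\qquad u^{k+1}=\max\Big\{0,\ 1-\frac{\rho}{\beta_k\|w^k\|}\Big\}\,w^k,$$
with $u^{k+1}=0$ if $w^k=0$. By Corollary 2, with the doubling rule it converges from every starting point, and its residue is $o(1/k)$. It finds both $u$ and $\lambda$ in (27) in a single loop, with one evaluation of $T$ per step. This holds even when $T$ is a skew-symmetric matrix.

**Concluding remark.** For merely monotone Lipschitz mappings, the boundary of $\Omega$ decides whether iteration (2) always succeeds. Apart from slabs, a uniform constant parameter requires a rolling ball, and the diminishing steplengths of Theorem 4 require exactly the absence of edges and corners. None of the constants depends on the dimension. We have not optimized them, and we do not claim that the power of $\kappa$ in (23) is the best possible.
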